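# The Largest Mixture Submodels of Deep Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many product distributions a layered stochastic network can mix without constraints. A deep belief network (DBN) with $n$ visible units and $m$ units in its first hidden layer generates mixtures of $2^m$ product distributions with shared parameters. Montúfar and Morton showed that these can include all mixtures of $m+1$ products, while their parameter count leaves room for about $2^m/n$. We prove that $m+1$ is optimal for all $n\ge3$ and $m<n$, whatever the number and widths of the deeper layers. The obstruction is an explicit mixture of $m+2$ products, which a restricted Boltzmann machine with $m+1$ hidden units can approximate. The result persists when the hidden cube is replaced by the vertex set of any $m$-dimensional polytope. In contrast, real-valued hidden units give a universal approximator exactly when there are at least $n-1$ of them. For large $n/m$ we also find the maximal total variation error on mixtures of $k>m$ products: it is $1-(m+1)/k$, up to an arbitrarily small constant.

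## 1 Introduction

A *deep belief network* (DBN) [5] generates its visible units from its first hidden layer, and uses the remaining layers to shape the distribution of that layer. The visible distribution is a mixture of product distributions, one for each state of the first hidden layer. Depth adds freedom to the mixture weights, while the components stay tied to a single weight matrix. This paper asks how far the free weights can compensate for the tied components.

We give the visible units the states $X_n=\{-1,+1\}^n$, which changes none of the models, and write $\Delta_{2^n-1}$ for the simplex of distributions on $X_n$. The product distribution with natural parameter $\theta\in\mathbb R^n$ is $p_\theta(v)\propto\exp(\theta\cdot v)$. **All models in this paper are taken to be closed.** Thus a model contains a distribution if it approximates it arbitrarily well. The model $\mathcal M_{n,k}$ consists of the mixtures of $k$ product distributions.

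The model $\operatorname{DBN}(n,n_1,\dots,n_l)$ consists of the visible marginals of
$$
P(v,h^1,\dots,h^l)=P(v|h^1)\,P(h^1|h^2)\cdots P(h^{l-2}|h^{l-1})\,P(h^{l-1},h^l),\qquad h^j\in\{0,1\}^{n_j}.
$$
Each conditional is a product distribution whose natural parameter is an affine function of the layer above. The logarithm of the last factor is a bilinear plus an affine function. The case $l=1$ is the *restricted Boltzmann machine* $\operatorname{RBM}_{n,n_1}$. If $n_1=m$, the visible distribution has the form
$$
q=\sum_{h\in\{0,1\}^m}\lambda_h\,p_{hW+B},\qquad W\in\mathbb R^{m\times n},\quad B\in\mathbb R^n. \tag{1}
$$
The same holds for *deep Boltzmann machines* (DBMs) [15]. Allowing every probability vector $\lambda$ in (1) gives the *zonoset mixture of products* $\operatorname{ZMP}_{n,m}$ of Montúfar and Morton [10]. It contains all of these networks at once.

**Definition 1.** The *mixture capacity* of a model $\mathcal M\subseteq\Delta_{2^n-1}$ is $\kappa(\mathcal M):=\sup\{k\colon \mathcal M_{n,k}\subseteq\mathcal M\}$. It is infinite exactly when $\mathcal M$ is a universal approximator.

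In [10, Section 2] it is observed that
$$
m+1\;\le\;\kappa(\operatorname{ZMP}_{n,m})\;\le\;\frac{(m+1)n+2^m}{n+1}. \tag{2}
$$
The upper bound is a parameter count, valid as long as the model has fewer than $2^n-1$ parameters. The lower bound already holds for $\operatorname{DBN}(n,m,m)$ [10, Corollary 11]. The two bounds separate when $m$ exceeds about $\log_2 n$, and are exponentially far apart when $m$ is proportional to $n$. Our main result is that, for every $n\ge3$,
$$
\kappa(\operatorname{ZMP}_{n,m})=\begin{cases}m+1,& 1\le m<n,\\ \infty,& m\ge n.\end{cases}
$$

Narrow DBNs of sufficient depth are universal approximators, by work of Sutskever and Hinton [17], Le Roux and Bengio [6], and Montúfar and Ay [9]. Lower bounds on the width of the first hidden layer have come from parameter counts and from strong modes [7, 10, 11]. Mixture submodels of RBMs are studied in [11, 13, 16], see also the review [8]. We will use the following result of Montúfar, Rauh, and Ay [13]:
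$$
\operatorname{RBM}_{n,k-1}\text{ contains every mixture of $k$ product distributions with disjoint supports.} \tag{3}
$$

The natural parameters in (1) lie in an affine space of dimension at most $m<n$, and $m+2$ generic points of $\mathbb R^n$ do not. This alone does not prove our result, because a network may spread one target component over exponentially many hidden states. In fact, we will see that mixtures with all natural parameters in a hyperplane approximate every distribution. Our argument has three parts:

- We pass to a limit in which the components become subgradients of a function on the cube. This is tropicalization, which was used in [3, 4] to compute dimensions. Here we use its inequalities.
- We show that an *odd* function has a subgradient at every vertex within one hyperplane only if its partial derivatives are affinely dependent. This builds on the hyperplane and orthant argument for parity in [11, Proposition 3.19].
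- We construct odd functions of $n$ bits with affinely independent derivatives and only $n+1$ affine pieces.

Section 2 introduces mixtures over general sets of hidden states and their tropical limits. Section 3 treats the subgradients of odd functions. Section 4 contains the results on submodels and approximation errors, and Section 5 discusses them. The proofs are collected in the Appendix.

## 2 Mixtures of products over a set of hidden states

The discussion in [10] proposes replacing the hidden cube by other low-dimensional polytopes. We work in that generality.

**Definition 2.** Let $H\subseteq\mathbb R^m$ affinely span $\mathbb R^m$. The model $\operatorname{Mix}_n(H)$ is the closure of the set of finite convex combinations $\sum_h\lambda_h\,p_{hW+B}$ with $h\in H$, as $W\in\mathbb R^{m\times n}$ and $B\in\mathbb R^n$ vary.

The choice $H=\{0,1\}^m$ gives $\operatorname{ZMP}_{n,m}$, and the vertices of an $m$-simplex give $\mathcal M_{n,m+1}$. The vertices of a product of simplices describe a layer of softmax units. The choice $H=\mathbb R^m$ gives logistic factor analysis [14] with an unrestricted distribution of the factors. The following elementary facts are, for the cube, essentially contained in [10].

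**Proposition 3.**

1. $\mathcal M_{n,m+1}\subseteq\operatorname{Mix}_n(H)$.
2. If $m\ge n$, then $\operatorname{ZMP}_{n,m}=\Delta_{2^n-1}$.
3. The marginal of any $p\in\operatorname{Mix}_n(H)$ on $n'\le n$ units belongs to $\operatorname{Mix}_{n'}(H)$.

For $f\colon X_n\to\mathbb R$, let $\pi_f$ be the distribution proportional to $\exp(f)$. In any mixture, each weighted component lies below the total, and at each state some component carries a fair share of it. Taking logarithms leads to the next definition.

**Definition 4.** A vector $\theta\in\mathbb R^n$ is a *$\delta$-subgradient* of $f$ at $v\in X_n$ if
$$
f(u)\ge f(v)+\theta\cdot(u-v)-\delta\qquad\text{for all }u\in X_n .
$$
For $\delta=0$ we call it a *subgradient*. We write $T_n(H)$ for the set of functions $f$ such that some affine image $HW+B$ contains a subgradient of $f$ at each $v\in X_n$.

**Proposition 5.**

1. If $\pi_{tf}\in\operatorname{Mix}_n(H)$ for arbitrarily large $t$, then $f$ lies in the closure of $T_n(H)$.
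2. If $H$ is finite, then $T_n(H)$ is closed.

## 3 Geometry and combinatorics of odd functions

A function $f\colon X_n\to\mathbb R$ is *odd* if $f(-v)=-f(v)$. We identify $f$ with its multilinear polynomial, and write $\partial_if$ and $\nabla f$ for its partial derivatives and gradient. If $f$ is odd, then each $\partial_i f$ is even and each $\partial_i\partial_jf$ is odd. We call $f$ *nondegenerate* if $1,\partial_1f,\dots,\partial_nf$ are linearly independent functions on $X_n$. A *face* of $X_n$ is a subset obtained by fixing some of the coordinates.

### 3.1 Subgradients in affine subspaces

A subgradient at $v$ differs from $\nabla f(v)$ by a vector in the closed orthant with signs $v$. An odd function has the same gradient at $v$ and at $-v$. Its subgradients at these two vertices therefore lie in opposite orthants with a common apex, and this leaves little room for a hyperplane that meets both.

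**Lemma 6.** Let $f$ be odd, and let $\theta$ and $\theta'$ be $\delta$-subgradients of $f$ at $v$ and $-v$. Suppose that $a\in\mathbb R^n$ satisfies $a\cdot\theta=a\cdot\theta'$ and $a_iv_i\ge0$ for all $i$. Then
$$
\sum_{i=1}^n|a_i|\,\Big(|\theta_i-\partial_if(v)|+|\theta'_i-\partial_if(v)|\Big)\le 2\delta\,\|a\|_1 .
$$

**Proposition 7.** Let $f$ be odd. If the hyperplane $\{\theta\colon a\cdot\theta=c\}$ contains a subgradient of $f$ at each vertex, then $a\cdot\nabla f(u)=c$ for all $u\in X_n$. In particular, if $f$ is also nondegenerate, then $f\notin T_n(\mathbb R^{n-1})$.

We will see that $T_n(\mathbb R^{n-1})$ is not closed. In codimension two, however, the obstruction survives passage to the closure.

**Proposition 8.** Let $f$ be odd, with $\partial_i\partial_jf(v)\ne0$ for all $i\ne j$ and all $v\in X_n$. Then $f$ is not in the closure of $T_n(\mathbb R^{n-2})$. Such functions exist for every $n\ge3$.

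### 3.2 Odd functions with few affine pieces

Suppose that $X_n$ is partitioned into $k$ faces and that $f$ is affine on each of them. Then every $\pi_{tf}$ is a mixture of $k$ product distributions with disjoint supports. To match the lower bound in (2), we need a nondegenerate odd function with $k=n+1$.

**Example 9.** The function $f_3(v)=v_1v_2v_3$ is affine on each of the four edges obtained by fixing $v_1$ and $v_2$. The function
$$
f_4(v)=v_1v_2v_3+v_4\,\mathbf 1[v_1=v_2=v_3]
$$
is affine on each block of the following partition of $X_4$, where $*$ marks a free coordinate.

| face | $(+,+,+,*)$ | $(-,-,-,*)$ | $(+,-,*,*)$ | $(*,+,-,*)$ | $(-,*,+,*)$ |
|---|---|---|---|---|---|
| $f_4$ | $1+v_4$ | $-1+v_4$ | $-v_3$ | $-v_1$ | $-v_2$ |

Both examples can be extended by two variables at the cost of two more faces, and this step can be repeated.

**Proposition 10.** For every $n\ge3$ there are a nondegenerate odd function $f_n$ on $X_n$ and a partition of $X_n$ into $n+1$ faces, on each of which $f_n$ is affine.

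## 4 Mixture submodels and approximation errors of DBNs

Combining Propositions 5, 7, and 10 gives our main result.

**Theorem 11.** Let $n\ge3$ and $1\le m<n$, and let $H$ be a finite set that affinely spans $\mathbb R^m$. Then
$$
\kappa(\operatorname{Mix}_n(H))=m+1 .
$$
More precisely, $\operatorname{Mix}_n(H)$ omits a mixture of $m+2$ product distributions with disjoint supports. For $m\ge2$ one can take $p(v)\propto\exp\big(t f_{m+1}(v_1,\dots,v_{m+1})\big)$ with any sufficiently large $t$.

By (3), the omitted distribution belongs to $\operatorname{RBM}_{n,m+1}$. Hence no amount of depth replaces a single unit of the first hidden layer.

**Corollary 12.** Let $n\ge3$ and $1\le m<n$.

1. Some $p\in\mathcal M_{n,m+2}\cap\operatorname{RBM}_{n,m+1}$ has positive distance from the union of all DBNs and DBMs with $m$ units in the first hidden layer.
2. If $l\ge2$ and $n_2,\dots,n_l\ge m$, then $\kappa(\operatorname{DBN}(n,m,n_2,\dots,n_l))=m+1$.

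In particular, a universal DBN or DBM on $n\ge3$ visible units has at least $n$ units in its first hidden layer. This was shown in [10, Proposition 12] for odd $n$ and for $n\ge7$; for $n=6$ see also the study of strong modes in [11]. For $n=4$ neither method applies, since $\operatorname{ZMP}_{4,3}$ has $23$ parameters and contains distributions with eight strong modes. It also follows that $\operatorname{RBM}_{4,3}$ is not a universal approximator, although it meets the parameter-counting bound tabulated in [12].

The finiteness of $H$ in Theorem 11 cannot be dropped. For universal approximation, a continuum of hidden states saves exactly one dimension.

**Theorem 13.** Let $n\ge3$. Then $\operatorname{Mix}_n(\mathbb R^m)=\Delta_{2^n-1}$ if and only if $m\ge n-1$.

We turn to the size of the errors. Let $\operatorname{TV}(p,q)=\frac12\sum_v|p(v)-q(v)|$ and $D(p\|q)=\sum_vp(v)\ln\frac{p(v)}{q(v)}$. We write $\operatorname{TV}(p,\mathcal M)$ and $D(p\|\mathcal M)$ for the infima over $q\in\mathcal M$. One way to approximate a mixture of $k$ products is to keep its $m+1$ heaviest components. When $n/m$ is large, this is essentially optimal in the worst case.

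**Theorem 14.** Let $\mathcal M$ be any model with $\mathcal M_{n,m+1}\subseteq\mathcal M\subseteq\operatorname{ZMP}_{n,m}$, for instance one of the DBNs in item 2 of Corollary 12.

- For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $n\ge C_\varepsilon(m+1)$ and $k\ge m+1$,
$$
1-\frac{m+1}{k}-\varepsilon\;\le\;\max_{p\in\mathcal M_{n,k}}\operatorname{TV}(p,\mathcal M)\;\le\;1-\frac{m+1}{k}.
$$
- There are absolute constants $c,C>0$ such that, if $n\ge C(m+1)$, then $D(p\|\mathcal M)\ge cn$ for some $p\in\mathcal M_{n,2m+2}$.

The second bound has the largest possible order, since the uniform distribution is within divergence $n\ln2$ of every target.

## 5 Discussion

A zonoset mixture has exponentially many free weights. Nevertheless, for $m<n$ it contains no larger unrestricted mixture model than a single hidden variable with $m+1$ states does. The containment $\mathcal M_{n,m+1}\subseteq\operatorname{DBN}(n,m,m)$ from [10] therefore cannot be improved by adding layers, by widening the deeper layers, or by replacing the cube with another polytope of the same dimension. The capacity grows by one with each unit of the first hidden layer, equals $n$ at $m=n-1$, and is infinite at $m=n$.

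Our bounds are quantitative only in part of this range. Theorem 14 requires $n/m$ to be large, and the constant $C_\varepsilon$ from its proof is exponential in $1/\varepsilon$. For $m$ close to $n$, Theorem 11 gives a positive error without estimating it. At $m=n-1$, Theorem 13 shows that no positive lower bound can hold uniformly over all finite $H$. An estimate for DBNs in that case would have to use more about the cube than its dimension.

Two related capacities are not determined here. One is that of $\operatorname{Mix}_n(\mathbb R^m)$ for $m\le n-2$, which is finite by Theorem 13. The other is that of the RBM, whose mixture weights are not free; see [8].

## Appendix: Proofs

### Mixtures of products over a set of hidden states

*Proof of Proposition 3.*

1. The set $H$ contains $m+1$ affinely independent points, and an affine map can send them to any $m+1$ natural parameters.
2. Let the $i$th natural parameter be $t(2h_i-1)$ for $i\le n$. As $t\to\infty$, every point measure on $X_n$ arises as the limit of a component.
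3. The marginal of $p_{hW+B}$ is obtained by deleting columns of $W$ and entries of $B$. Marginalization is linear and continuous. ∎

*Proof of Proposition 5.*

1. Let $t>0$ and suppose that $\pi_{tf}=\exp(tf)/Z$ lies in $\operatorname{Mix}_n(H)$. Since $\pi_{tf}$ is strictly positive, there is a finite mixture $q=\sum_h\lambda_hp_{hW+B}$ with $|\ln (Zq)-tf|\le1$ on $X_n$. By Carathéodory's theorem we may assume that it has at most $2^n$ terms, all with positive weights.

   The function $\ell_h=\ln(Z\lambda_hp_{hW+B})$ is affine with slope $hW+B$. Put $g=t^{-1}\max_h\ell_h$. From $Zq=\sum_h\exp(\ell_h)$ we get $0\le\ln(Zq)-tg\le n\ln2$, and so $\|g-f\|_\infty\le(n+1)/t$.

   If $h$ attains the maximum at $v$, then $(hW+B)/t$ is a subgradient of $g$ at $v$. Hence $g\in T_n(H)$, with parameters $W/t$ and $B/t$. Now let $t\to\infty$.

2. Fix a map $v\mapsto h(v)$ from $X_n$ to $H$. The inequalities
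$$
g(u)\ge g(v)+(h(v)W+B)\cdot(u-v),\qquad u,v\in X_n,
$$
are linear in $(g,W,B)$. They define a polyhedral cone, whose projection to the coordinates $g$ is again a polyhedral cone and thus closed. The set $T_n(H)$ is the union of these projections over the finitely many maps $X_n\to H$. ∎

### Geometry and combinatorics of odd functions

*Proof of Lemma 6.* Let $u$ be obtained from $v$ by flipping coordinate $i$. Then $f(u)-f(v)=-2v_i\partial_if(v)$ and $\theta\cdot(u-v)=-2v_i\theta_i$. Therefore
$$
s_i:=v_i\big(\theta_i-\partial_if(v)\big)\ge-\delta/2 .
$$
The same argument at $-v$, together with $\partial_if(-v)=\partial_if(v)$, gives
$$
s'_i:=-v_i\big(\theta'_i-\partial_if(v)\big)\ge-\delta/2 .
$$
Since $|a_i|v_i=a_i$, we have $\sum_i|a_i|(s_i+s_i')=a\cdot(\theta-\theta')=0$. So the $2n$ numbers $|a_i|s_i$ and $|a_i|s_i'$ sum to zero, and their negative parts total at most $\delta\|a\|_1$. Their absolute values therefore total at most $2\delta\|a\|_1$. ∎

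*Proof of Proposition 7.* Let $S=\{i\colon a_i\ne0\}$, and let $F$ be any face whose set of free coordinates is $S$. Let $v\in F$ be the vertex with $v_i=\operatorname{sign}(a_i)$ for $i\in S$. Choose subgradients $\theta$ at $v$ and $\theta'$ at $-v$ in the hyperplane. Lemma 6 with $\delta=0$ shows that $\theta_i=\theta'_i$ for all $i\in S$.

For $u\in F$ the vector $u-v$ is supported on $S$. The subgradient inequality at $v$ evaluated at $u$, and the one at $-v$ evaluated at $-u$, therefore read
$$
f(u)\ge f(v)+\theta\cdot(u-v),\qquad -f(u)\ge-f(v)-\theta\cdot(u-v).
$$
Both are thus equalities, so $f$ is affine on $F$ with $\partial_if(u)=\theta_i$ for all $u\in F$ and $i\in S$. It follows that $a\cdot\nabla f(u)=a\cdot\theta=c$ on $F$. These faces $F$ cover $X_n$, which proves the first claim.

Every affine image of $\mathbb R^{n-1}$ in $\mathbb R^n$ lies in a hyperplane, so the second claim follows. ∎

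*Proof of Proposition 8.* Suppose that $g\in T_n(\mathbb R^{n-2})$ and $\|g-f\|_\infty\le\delta/2$. Subgradients of $g$ are $\delta$-subgradients of $f$. Hence some affine space $A$ of dimension at most $n-2$ contains a $\delta$-subgradient of $f$ at each vertex.

Let $N$ be the space of vectors $a$ for which $a\cdot\theta$ is constant on $A$. Then $\dim N\ge2$. Let $a$ be a vertex of the polytope $N\cap[-1,1]^n$. At least $\dim N$ of the constraints $|a_i|\le1$ are tight at a vertex, so $|a_i|=|a_j|=1$ for some $i\ne j$. Choose $v\in X_n$ whose signs agree with those of $a$ on the support of $a$, and choose $\delta$-subgradients $\theta,\theta'\in A$ at $v$ and $-v$. By Lemma 6,
$$
|\theta_i-\partial_if(v)|+|\theta_j-\partial_jf(v)|\le2n\delta,
$$
and the same holds for $\theta'$.

Let $u$ be $v$ with coordinates $i$ and $j$ flipped. Multilinearity gives
$$
f(u)-f(v)=-2v_i\partial_if(v)-2v_j\partial_jf(v)+4v_iv_j\,\partial_i\partial_jf(v).
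$$
The left side is at least $-2v_i\theta_i-2v_j\theta_j-\delta$. Hence
$$
4v_iv_j\,\partial_i\partial_jf(v)\ge-(4n+1)\delta .
$$
The same computation at $-v$ gives $4v_iv_j\,\partial_i\partial_jf(-v)\ge-(4n+1)\delta$. Since $\partial_i\partial_jf$ is odd, we conclude that $4|\partial_i\partial_jf(v)|\le(4n+1)\delta$. This bounds $\delta$ from below by a positive number that depends only on $f$.

For existence, let $n\ge3$. Each of the finitely many linear functionals $f\mapsto\partial_i\partial_jf(v)$ is nonzero on the odd monomial $v_iv_jv_s$ with $s\notin\{i,j\}$. A generic odd function therefore avoids all their kernels. ∎

*Proof of Proposition 10.* We prove by induction the stronger statement that the partition can be chosen to contain two distinct faces of the form $F$ and $-F$.

*The case $n=3$.* The function $f_3$ is odd, and its derivatives $v_2v_3$, $v_1v_3$, $v_1v_2$ are distinct nonconstant monomials. The partition of Example 9 contains $F=(+,+,*)$ and $-F$.

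*The case $n=4$.* The partition of Example 9 contains $F=(+,+,+,*)$ and $-F$. We have $f_4=v_1v_2v_3+v_4\chi$ with $\chi=(1+v_1v_2+v_1v_3+v_2v_3)/4$, so $f_4$ is odd. Suppose that $a\cdot\nabla f_4=c$ identically. The terms containing $v_4$ give
$$
(a_2+a_3)v_1+(a_1+a_3)v_2+(a_1+a_2)v_3=0,
$$
so $a_1=a_2=a_3=0$. Then $a_4\chi=c$, which forces $a_4=c=0$.

*The step from $n$ to $n+2$.* Write the points of $X_{n+2}$ as $(v,z,x)$ with $v\in X_n$. Let $\chi(v,z)$ be the indicator function of
$$
\big(F\times\{+1\}\big)\cup\big((-F)\times\{-1\}\big),
$$
and define
$$
f_{n+2}(v,z,x)=f_n(v)+x\,\chi(v,z).
$$
The function $\chi$ is even, so $f_{n+2}$ is odd.

Extend every face of the old partition by leaving $z$ and $x$ free. Then split the extensions of $F$ and of $-F$ according to the value of $z$. This gives $n+3$ faces. On each of them $\chi$ is constant and $f_n$ is affine, so $f_{n+2}$ is affine. The two faces on which $\chi=1$ are negatives of each other.

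To check nondegeneracy, suppose that
$$
a\cdot\nabla_vf_{n+2}+b\,\partial_zf_{n+2}+b'\,\partial_xf_{n+2}=c
$$
identically. Averaging over $x$ gives $a\cdot\nabla f_n(v)+b'\chi(v,z)=c$. For $v\in F$ the value $\chi(v,z)$ depends on $z$, so $b'=0$. Nondegeneracy of $f_n$ then gives $a=0$ and $c=0$. What remains is $b\,x\,\partial_z\chi=0$, so $b=0$. ∎

### Mixture submodels and approximation errors of DBNs

*Proof of Theorem 11.* Proposition 3 gives $\kappa\ge m+1$. Appending independent uniform units to a mixture of $m+2$ products with disjoint supports gives another such mixture. By item 3 of Proposition 3, it thus suffices to find an omitted mixture on $\max\{m+1,3\}$ units.

Let $m\ge2$, and take $f=f_{m+1}$ from Proposition 10. Every $\pi_{tf}$ is a mixture of $m+2$ products with disjoint supports. By Proposition 7, $f$ lies outside $T_{m+1}(\mathbb R^m)$, and hence outside its subset $T_{m+1}(H)$. This subset is closed by item 2 of Proposition 5. Item 1 of that proposition now shows that $\pi_{tf}\notin\operatorname{Mix}_{m+1}(H)$ for all sufficiently large $t$.

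For $m=1$ we use strong modes, as in [11]. Let $u^i\in X_3$ have the entry $+1$ in coordinate $i$ and $-1$ elsewhere, and let $p$ be uniform on $\{u^1,u^2,u^3\}$. This is a mixture of three point measures.

Suppose that $p\in\operatorname{Mix}_3(H)$. A finite mixture $\sum_h\lambda_hp_{hW+B}$ close to $p$ gives each $u^i$ more mass than its three neighbors together. For each $i$, some component $p_{\theta^i}$ has the same property, and then $\theta^i$ has sign vector $u^i$. The three points $\theta^i$ lie on a line, so one of them, say $\theta^1$, is a convex combination of the other two. But its first coordinate is positive and theirs are negative, a contradiction. ∎

*Proof of Corollary 12.* All the networks in question are submodels of the closed set $\operatorname{ZMP}_{n,m}$. Item 1 and the upper bound in item 2 follow from Theorem 11 and (3).

The lower bound in item 2 is the argument of [10, Corollary 11]. Let $e_i$ denote the $i$th unit vector. By (3), the top RBM approximates every distribution on the $m+1$ states $0,e_1,\dots,e_m$ of layer $l-1$. The directed layers down to layer $1$ can copy the first $m$ bits with arbitrarily small error. These $m+1$ states are affinely independent, so the last layer can assign arbitrary natural parameters to them. ∎

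*Proof of Theorem 13.* The models $\operatorname{Mix}_n(\mathbb R^m)$ increase with $m$. If $f$ is as in Proposition 8, then Proposition 5 shows that $\pi_{tf}\notin\operatorname{Mix}_n(\mathbb R^{n-2})$ for large $t$. It remains to treat $m=n-1$.

Write a strictly positive target as $p(x,y)=\lambda_x\,p_{c(x)}(y)$, with $x\in X_{n-1}$, $y\in X_1$, and $c(x)\in\mathbb R$. Let $\mathbf 1=(1,\dots,1)$. The targets with $c(\mathbf 1)\ne c(-\mathbf 1)$ are dense, so we may assume this inequality. Put $b=\frac12\big(c(\mathbf 1)+c(-\mathbf 1)\big)$, and let $\sigma$ be the sign of $c(\mathbf 1)-b$.

For each $x$ there is a point $h^x\in\mathbb R^{n-1}$ with sign vector $x$ such that
$$
\sum_ih^x_i=\sigma\,\big(c(x)-b\big).
$$
Indeed, if $x\ne\pm\mathbf 1$, the coordinate sum takes all real values on the open orthant of $x$. For $x=\mathbf 1$ the right side is positive, and for $x=-\mathbf 1$ it is negative, as required.

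The affine map $h\mapsto\big(th,\;b+\sigma\sum_ih_i\big)$ sends $h^x$ to $(th^x,c(x))$. As $t\to\infty$, the product distribution with this parameter tends to $\delta_x\otimes p_{c(x)}$, where $\delta_x$ is the point measure at $x$. The mixture with weights $\lambda_x$ therefore tends to $p$. ∎

*Proof of Theorem 14.* Put $d=m+1$. The $d$ heaviest components of a mixture of $k$ products have total weight at least $d/k$. Discarding the others and renormalizing proves the upper bound.

For the lower bounds we choose a matrix of natural parameters that is rigid in a sense similar to [18], using the counting method of [2]. We use Warren's theorem [19] in the form given in [1]: if $M\ge N$, then $M$ real polynomials of degree at most $s$ in $N$ variables take at most $(8esM/N)^N$ sign patterns in $\{-,0,+\}^M$.

Fix $0<\eta\le1/3$ and put $\gamma=\eta/8$. Choose an integer $Q$ with $Q^{2\gamma}\ge2^{10}$, and let $G=\{1/Q,2/Q,\dots,1\}$. Assume for now that
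$$
n\ge d/\gamma\qquad\text{and}\qquad d\le k\le 2d/\eta .
$$
Let $r=\lfloor(1+\eta)d\rfloor+1$, so that $(1+\eta)d<r\le2d$.

*Step 1: the target.* Say that two real numbers *match* if they differ by less than $1/(2Q)$. Call a matrix $\Psi\in G^{r\times n}$ *bad* if some real matrix of rank at most $d$ matches it in all but at most $\gamma rn$ entries.

Every $r\times n$ matrix of rank at most $d$ is a product $UV$ with $U\in\mathbb R^{r\times d}$ and $V\in\mathbb R^{d\times n}$. This involves $N=d(r+n)$ variables, and
$$
\frac N{rn}=\frac dn+\frac dr\le\gamma+\frac1{1+\eta}\le1-3\gamma .
$$
The element of $G$ matched by each entry of $UV$, if there is one, is determined by the signs of the $M=(Q+1)rn$ quadratic polynomials
$$
(UV)_{ji}-\frac{2w+1}{2Q},\qquad w=0,\dots,Q .
$$
We have $1\le M/N\le(Q+1)r/d\le4Q$. So there are at most $(64eQ)^N\le2^{8rn}Q^{(1-3\gamma)rn}$ sign patterns.

A bad matrix is determined by a sign pattern, a set of at most $\gamma rn$ exceptional entries, and the values of those entries. The fraction of bad matrices in $G^{r\times n}$ is therefore at most
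$$
2^{8rn}Q^{(1-3\gamma)rn}\cdot2^{rn}Q^{\gamma rn}\cdot Q^{-rn}\le2^{-rn}.
$$
A $k\times n$ matrix has at most $k^r$ submatrices consisting of $r$ rows, and $k^r2^{-rn}<1$ because $k\le n$. By the union bound, some $\Phi\in G^{k\times n}$ has no bad submatrix of $r$ rows. Let $\Phi_1,\dots,\Phi_k$ be its rows, and put
$$
p=\frac1k\sum_{j=1}^kp_{\Phi_j}.
$$

*Step 2: few components can be approximated.* By continuity it suffices to consider distributions $q$ of the form (1) with finite parameters. Call an index $j$ *near* if some $hW+B$ matches $\Phi_j$ in all but at most $\gamma n$ coordinates, and *far* otherwise. Any $r$ vectors $hW+B$ form a matrix of rank at most $d$. Hence at most $r-1\le(1+\eta)d$ indices are near.

The affinity $A(\mu,\nu)=\sum_v\sqrt{\mu(v)\nu(v)}$ is at most one, and for product distributions it is the product of the one-bit affinities. Consider two one-bit distributions with natural parameters $\phi\in G$ and $\theta\in[-\infty,\infty]$ that do not match. By compactness, their affinity is at most some $\rho_0<1$ depending only on $Q$. Put $\rho=\rho_0^\gamma$, which depends only on $\eta$.

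If $j$ is far, then $A(p_{\Phi_j},p_{hW+B})\le\rho^n$ for every $h$. Since $\sqrt q\le\sum_h\sqrt{p_{hW+B}}$, we obtain
$$
A(p_{\Phi_j},q)\le2^m\rho^n\qquad\text{for all far }j. \tag{4}
$$

*Step 3: total variation.* We have
$$
1-\operatorname{TV}(p,q)=\sum_v\min\{p(v),q(v)\}\le\sum_{j=1}^k\sum_v\min\{p_{\Phi_j}(v)/k,\;q(v)\}.
$$
A near index contributes at most $1/k$, and a far index contributes at most $A(p_{\Phi_j},q)$. By (4), the sum is at most $d/k+\eta+k2^m\rho^n$.

Choose $C\ge1/\gamma$ with $4\rho^C\le\eta^2$, and let $n\ge Cd$. Since $k2^m\le4^d/\eta$, we get $k2^m\rho^n\le\eta$. Therefore
$$
\operatorname{TV}(p,\mathcal M)\ge1-d/k-2\eta .
$$
If $k>2d/\eta$, apply this bound with $k'=\lceil d/\eta\rceil$ components. Since $\mathcal M_{n,k'}\subseteq\mathcal M_{n,k}$, the maximal error is then at least $1-3\eta$. Taking $\eta=\min\{\varepsilon,1\}/3$ proves the first item.

*Step 4: divergence.* Take $\eta=1/4$ and $k=2d$. Then at least a fraction $3/8$ of the indices are far. For these, Jensen's inequality and (4) give
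$$
D(p_{\Phi_j}\|q)\ge-2\ln A(p_{\Phi_j},q)\ge2n\ln(1/\rho)-2m\ln2 .
$$
For the remaining indices the divergence is nonnegative. Also $p_{\Phi_j}\le kp$, so $D(p_{\Phi_j}\|p)\le\ln k$ for all $j$. Hence
$$
D(p\|q)=\frac1k\sum_{j=1}^k\Big(D(p_{\Phi_j}\|q)-D(p_{\Phi_j}\|p)\Big)\ge\frac34\,n\ln(1/\rho)-\frac34\,m\ln2-\ln(2d).
$$
The right side is at least $\frac12n\ln(1/\rho)$ once $n/d$ exceeds an absolute constant. This proves the second item. ∎
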